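# Linear-size moment-SOS hierarchies for approximate polynomial optimization on periodic grids, with applications to structural optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arrow decomposition splits the localizing matrices of the moment-sum of squares (mSOS) hierarchy, but leaves its moment matrix dense. Correlative sparsity does not repair this with cliques of bounded size, because meshes in two and three dimensions have unbounded treewidth. We show that this obstacle disappears at every fixed accuracy. We consider polynomial optimization problems with bounded variables and data on a uniform periodic dyadic grid with $n$ nodes. The constraints are polynomial matrix inequalities, at each node and on the mean, and a fixed linear first-order finite difference system. No convexity or ellipticity is assumed. For every $\varepsilon>0$, we construct boundedly many sparse relaxations with $O(n)$ blocks, whose order and block sizes are independent of $n$. For a feasible problem, their lower bound is attained within $\varepsilon$ by a point that violates the matrix inequalities by at most $\varepsilon$, and the difference equations by at most $\varepsilon$ in the discrete $H^{-1}$ norm. The same order suffices for the dense hierarchy. Under uniform coercivity, we remove the constraint tolerance for topology optimization, including 0–1 designs, and for nonconvex polynomial energies. In the first case, an $\varepsilon$-optimal design is also computed in $O(n)$ arithmetic operations. The constants are very large, and we give no rate in $\varepsilon$.

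## 1 Introduction

The moment-sum of squares (mSOS) hierarchy [1, 2] bounds the minimum of a polynomial optimization problem (POP) from below by semidefinite programs (SDPs). It accepts polynomial matrix inequalities (PMIs) as constraints, and has produced certified global optima for frame structures [3]. For a discretized problem with $n$ elements, two questions decide whether it can scale. Must the relaxation order grow as the mesh is refined? Can the size of the relaxation be proportional to $n$?

Handa, Tyburec, Fantuzzi, Magron and Kočvara [4] reduce the size through Kočvara's arrow decomposition (AD) [5], in which substructures communicate by interface forces. Their moment matrix still involves all design variables. They propose, as future work, to combine AD with correlative sparsity and to treat continuum problems.

Correlative sparsity [6, 7] uses one moment matrix per clique of a tree decomposition. On a $d$-dimensional grid, some clique has on the order of $n^{1-1/d}$ variables, as does the interface between two halves of the structure. The known convergence rates [8] and linear programming approximations [9] deteriorate with the clique size. The convergence theorem for finite element discretizations in [10] lets the order tend to infinity on each mesh separately. Exact liftings [11, 12] shrink the cliques of suitably structured problems, again with convergence for each fixed instance. Occupation measure relaxations need no mesh and are exact under convexity assumptions [13], but not in general [14]. Finally, Baker's technique [15] cuts the grid into patches and discards the coupling between them. This fails for an equilibrium equation, since a structure cut into pieces carries no load.

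**Contribution and organization of the manuscript.** We answer both questions, at fixed accuracy, for POPs with bounded variables and data on uniform periodic dyadic grids. The order need not grow, and linear size is enough (Theorem 3 and Corollary 1). As in [9], the general guarantee allows a small violation of the constraints. Remark 1 shows that some tolerance is necessary.

Section 2 fixes the problem class. Section 3 replaces the exact interfaces of AD by a multilevel decomposition, in which a substructure of any size passes only the mean of its unknowns to its parent. This step combines multilevel norms [16], the good and bad cubes of Nazarov, Treil and Volberg [17], and shifted dissections [18, 19].

The resulting trees have depth of order $\log n$. The usual proof of the sparse Positivstellensatz [20] approximates a value function at each level, and these errors accumulate. In Section 4, we prove a degree bound that is independent of the depth, for trees whose separator variables are averages. Section 5 removes the constraint tolerance in two applications, under uniform coercivity. Section 6 discusses the limitations.

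## 2 Notations and background

### 2.1 Notation and definitions

Let $N=2^J$, $\Lambda=(\mathbb Z/N\mathbb Z)^d$ and $n=N^d$. Distances in $\Lambda$ are taken in the maximum norm, and nodes at distance at most one are *neighbors*. We write $|\cdot|$ for the Euclidean norm and for cardinality, and $\operatorname{avg}$ for an arithmetic mean. A *field* is a vector-valued function $\xi=(\xi_z)_{z\in\Lambda}$. We set
$$\bar\xi=\operatorname{avg}_z\xi_z,\qquad \langle\xi,\xi'\rangle=\operatorname{avg}_z\xi_z\cdot\xi'_z,\qquad \|\xi\|^2=\langle\xi,\xi\rangle .$$
With $(\tau_s\xi)_z=\xi_{z+s}$, the forward differences are $\partial_i=N(\tau_{e_i}-I)$, and $\nabla=(\partial_1,\dots,\partial_d)$. The discrete $H^{-1}$ norm is
$$\|g\|_{-1}=\max\{\langle g,u\rangle:\ \|u\|^2+\|\nabla u\|^2\le1\}.$$

We fix constant matrices $A_0,A_i,A_i'$ with $m$ columns and put
$$\mathcal A=A_0+\sum_{i=1}^d\big(A_i\partial_i+A_i'\partial_i^T\big).$$
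Then $\|\mathcal A\xi\|_{-1}\le C\|\xi\|$, with $C$ independent of $n$. Let $\mathbb B=[-1,1]^m$. Given symmetric polynomial matrices $G_z$ and $G_\Lambda$, define
$$\mathcal K_\varepsilon=\{\xi\in\mathbb B^\Lambda:\ G_z(\xi_z)\succeq-\varepsilon I\ \ \forall z,\quad G_\Lambda(\bar\xi)\succeq-\varepsilon I\}.$$
We study the problem
$$p^*=\min\{p(\xi):\ \xi\in\mathcal K_0,\ \mathcal A\xi=0\},\qquad p(\xi)=f_\Lambda(\bar\xi)+\operatorname{avg}_zf_z(\xi),\tag{POP}$$
where $f_\Lambda$ is a polynomial and $f_z$ is a polynomial in the values at the neighbors of $z$. Its penalized version is
$$p^*_{\lambda,\varepsilon}=\min\{p(\xi)+\lambda\|\mathcal A\xi\|_{-1}^2:\ \xi\in\mathcal K_\varepsilon\}.$$

A polynomial or polynomial matrix is *$L$-bounded* if its size, its number of variables, its degree and the sum of the absolute values of its coefficients are at most $L$.

**Assumption 1.** All $f_z,f_\Lambda,G_z,G_\Lambda$ are $L$-bounded, and $\mathcal K_0\neq\varnothing$.

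**Example 1.** Separating linear balance laws from pointwise nonlinear relations is Tartar's way of writing partial differential equations [21]. For the design equation $\nabla^Ta(x,u,\nabla u)=f$ with polynomial $a$ and bounded unknowns, take $\xi=(x,u,g,\sigma,f)$. The relations $g=\nabla u$, $\partial_ig_j=\partial_jg_i$ and $\nabla^T\sigma=f$ form $\mathcal A$. The law $\sigma=a(x,u,g)$, the value of the load, stress bounds and $x\in\{0,1\}$ go into $G_z$. A weight bound goes into $G_\Lambda$.

### 2.2 The moment sum-of-squares hierarchy

Let $\mathcal Q_r(G)$ be the cone of polynomials
$$\sigma_0+\sum_i(1-x_i^2)\sigma_i+\operatorname{tr}(SG),$$
where the $\sigma_i$ are sums of squares (SOS), $S$ is an SOS matrix, and each term has degree at most $2r$. Several PMIs contribute one term each. Without a PMI we write $\mathcal Q_r$.

The dense relaxation of (POP) minimizes $\mathscr L(p)$ over linear functionals on polynomials of degree at most $2r$. The functional must satisfy $\mathscr L(1)=1$, be nonnegative on $\mathcal Q_r((G_z)_z,G_\Lambda)$, and vanish on multiples of the entries of $\mathcal A\xi$. We denote the optimal value by $p_r$, so that $p_r\le p^*$.

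The identity $2(1\pm x^\alpha)=(1\pm x^\alpha)^2+(1-x^{2\alpha})$ gives $1\pm x^\alpha\in\mathcal Q_{|\alpha|}$. Hence
$$\textstyle\sum_\alpha|g_\alpha|+g\in\mathcal Q_r\qquad\text{if }g=\sum_\alpha g_\alpha x^\alpha\text{ has degree at most }r.\tag{1}$$
The same holds for symmetric matrix coefficients, with $\sum_\alpha\|g_\alpha\|I$ and SOS matrix multipliers.

We use two classical results. By Putinar's theorem [22], a polynomial that is positive on the part of the cube where $g_1,\dots,g_s\ge0$ belongs to some $\mathcal Q_r(g_1,\dots,g_s)$. By the theorem of Scherer and Hol [23], a polynomial matrix that is positive definite on the cube equals $S_0+\sum_i(1-x_i^2)S_i$ with SOS matrices $S_i$. Both have uniform versions.

**Lemma 1.** For all $L,\eta>0$ there is $r$ such that the following holds for $L$-bounded $f$, $G$ and $M$.

1. If $f\ge0$ at all points of the cube with $G\succeq-\eta I$, then $f+\eta\in\mathcal Q_r(G)$.
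2. If $M\succeq\eta I$ on the cube, then $M$ has a Scherer–Hol representation of degree at most $2r$.

*Proof.* Suppose that $(f_j,G_j)$ violates the first claim with $r=j$. Pass to a subsequence converging to $(f,G)$. Then $f\ge0$ on the part of the cube where $G\succeq0$. Thus finitely many open sets $\{a^TGa<0\}$, with constant vectors $a$, cover the compact part where $f\le-\eta/2$. Putinar's theorem for the constraints $a^TGa\ge0$ gives $f+\eta/2\in\mathcal Q_{r_0}(G)$ for some $r_0$.

Replace $(f,G)$ by $(f_j,G_j)$ in this identity. The error has bounded degree and tends to zero, so by (1) it is absorbed by a further $\eta/2$. This is a contradiction. The second claim follows in the same way, by applying the Scherer–Hol theorem to the limit of $M_j-\eta I/2$. ∎

## 3 The multilevel decomposition method

For a shift $a\in\mathbb Z$ and $0\le j\le J$, the *$j$-cubes* are the sets
$$(a,\dots,a)+2^j\nu+\{0,\dots,2^j-1\}^d\subseteq\Lambda,\qquad\nu\in\mathbb Z^d.$$
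Fix $k\ge3$ and suppose that $J\ge k+k^2$. We use the $k^2(2k+1)$ pairs $\omega=(a,o)$ with
$$a\in\{\lfloor iN/(2k+1)\rfloor:\ 0\le i\le2k\},\qquad 0\le o<k^2 .$$
The *cutting levels* of $\omega$ are the integers $t\equiv o\pmod{k^2}$ with $k\le t<J$. Its *cells* are $\Lambda$ and the $t$-cubes at all cutting levels. They form a tree under inclusion, with root $\Lambda$. The *parts* of a cell are its children or, for a leaf, its grid nodes. A cell has at most $b=2^{d(k+k^2)}$ parts, all of the same size.

Let $\xi_Q$ be the mean of $\xi$ on $Q$. For a cell $Q\ne\Lambda$, let $\Pi_Q\xi$ equal $\xi_c-\xi_Q$ on each part $c$ of $Q$, and zero outside $Q$. Let $\Pi_\Lambda\xi$ equal $\xi_c$ on each part $c$ of $\Lambda$. The $\Pi_Q$ are mutually orthogonal projections with sum $I$, and each depends on at most $b$ means.

The next theorem replaces the residual of the difference equations by a sum over cells.

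**Theorem 1.** There is $C_*\ge1$, depending only on $d$ and $\mathcal A$, such that for all $k\ge3$ and $J\ge k+k^2$ there are quadratic forms $\Phi_\omega$ with $0\le\Phi_\omega(\xi)\le C_*\|\xi\|^2$ and
$$\Phi_\omega(\xi)=\sum_Q\Phi_\omega(\Pi_Q\xi),\tag{2}$$
$$\|\mathcal A\xi\|_{-1}^2\le\Phi_\omega(\xi)+\frac{C_*}k\|\xi\|^2\quad\text{for every }\omega,\tag{3}$$
$$\operatorname{avg}_\omega\Phi_\omega(\xi)\le C_*\|\mathcal A\xi\|_{-1}^2+\frac{C_*}k\|\xi\|^2 .\tag{4}$$

*Proof.* In this proof, constants depend only on $d$ and $\mathcal A$. Let $E_j$ average a field over each $j$-cube. Put $D_j=E_{j-1}-E_j$ for $1\le j\le J$ and $D_{J+1}=E_J$, and regard $\Lambda$ as the only $(J+1)$-cube. We write $D_j^a$ when the shift matters. For $0\le l\le J$, define
$$S_l=\operatorname{avg}_{s\in\{0,\dots,2^l-1\}^d}\tau_s,\qquad R_l=2^{l-J}S_l^2\mathcal A,\qquad R\xi=(R_l\xi)_l .$$
Lemma 3 in the appendix gives
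$$\|R\xi\|^2:=\sum_l\|R_l\xi\|^2\asymp\|\mathcal A\xi\|_{-1}^2,\qquad\|R_lD_j\|\le C2^{-|l-j|/2}.\tag{5}$$
By Young's convolution inequality, the operator $R'\xi=\big(R_l\sum_{|j-l|\le k}D_j\xi\big)_l$ satisfies $\|R-R'\|\le C2^{-k/2}$.

Let $P$ be a $j$-cube with $j\ge1$. Its *owner* is the cell containing it at the lowest cutting level $t\ge j$, or $\Lambda$ if there is no such level. The projections $1_PD_j$ are mutually orthogonal, and $\Pi_Q$ is the sum of those owned by $Q$. Call $P$ *good* if

- $|j-t|>3k$ for every cutting level $t$, and
- all nodes within distance $2^{j+k+1}$ of $P$ lie in its owner.

Let $\xi^{\rm g}$ be the sum of $1_PD_j\xi$ over the good cubes, and let $\xi^{\rm b}=\xi-\xi^{\rm g}$. For a constant $C_1$ chosen below, set
$$\Phi_\omega(\xi)=C_1\big(\|R'\xi^{\rm g}\|^2+\|\xi^{\rm b}\|^2\big).$$

The stencil of $R_l$ has radius at most $2^{l+1}$. So if $P$ is good and $|l-j|\le k$, then $R_l1_PD_j\xi$ is supported in the owner of $P$. Moreover, $l$ lies on the same side of every cutting level as $j$. Consequently, the vectors $R'(\Pi_Q\xi)^{\rm g}$ have disjoint supports in $(l,z)$ for distinct cells $Q$. This proves (2).

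Since $R\xi-R'\xi^{\rm g}=R\xi^{\rm b}+(R-R')\xi^{\rm g}$, we have
$$\|R\xi-R'\xi^{\rm g}\|\le C\|\xi^{\rm b}\|+C2^{-k/2}\|\xi\| .$$
With (5), this gives (3) for a suitable $C_1$, as well as the upper bound on $\Phi_\omega$. It also gives (4), once we show that
$$\operatorname{avg}_\omega\|\xi^{\rm b}\|^2\le C\|\xi\|^2/k.\tag{6}$$

For fixed $a$ and $j$, the first condition of goodness fails for at most $6k+1$ of the $k^2$ offsets. Such cubes contribute at most $7\|\xi\|^2/k$ to (6).

Now fix $o$, $j$ and a node $z$. Suppose that the $j$-cube of $z$ satisfies the first condition but not the second. Its owner then has a cutting level $t>j+3k$, and some coordinate of $z$ is within $2^{j+k+2}$ of $a+2^t\mathbb Z$. Since $2k+1$ is odd, two distinct shifts are separated modulo $2^t$ by at least
$$2^t/(2k+1)-1>2^{j+k+3}.$$
Hence this situation occurs for at most $d$ shifts. These cubes therefore contribute at most
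$$\frac d{2k+1}\sum_{j\le J}\big\|\max_a|D_j^a\xi|\big\|^2,$$
which is at most $C\|\xi\|^2/k$ by Lemma 4 in the appendix. ∎

## 4 Multilevel decomposition and the moment sum-of-squares hierarchy

### 4.1 Relaxations on trees of arbitrary depth

Consider a finite rooted tree whose root $\circ$ is not a leaf. We call its vertices cells, and a cell is *inner* if it is neither the root nor a leaf. Each cell carries variables $x_Q=(x_{Q,c})_c\in\mathbb B^{b_Q}$ with mean $\bar x_Q$. If $Q$ is not a leaf, then $c$ runs over its $b_Q$ children, and we require $x_{Q,c}=\bar x_c$. The weights are $w_\circ=1$ and $w_c=w_Q/b_Q$.

The *deviation* $\Delta_Q=(x_{Q,c}-\bar x_Q)_c$ lies in the space $\{\Delta:\sum_c\Delta_c=0\}$. We give this space the norm $|\Delta|^2=\operatorname{avg}_c|\Delta_c|^2$ and fix orthonormal coordinates on it. A *tree problem* is
$$\min\ F=\sum_Qw_Qf_Q(x_Q)\quad\text{s.t. }G_Q(x_Q)\succeq0\text{ at the root and the leaves},\tag{TP}$$
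together with the box constraints and averaging relations above.

**Assumption 2.** Problem (TP) is feasible, $mb_Q\le L$, and all $f_Q,G_Q$ are $L$-bounded. At each inner cell, $f_Q=q_Q(\Delta_Q)$ for a positive semidefinite quadratic form $q_Q$.

Let $F^*_\varepsilon$ be the optimal value when the PMIs are relaxed to $G_Q\succeq-\varepsilon I$. The correlatively sparse relaxation has one functional per cell, acting on polynomials in $x_Q$ of degree at most $2r$:
$$\begin{aligned}F^{(r)}=\min\ &\textstyle\sum_Qw_Q\mathscr L_Q(f_Q)\\ \text{s.t. }&\mathscr L_Q(1)=1,\quad\mathscr L_Q\ge0\text{ on }\mathcal Q_r(G_Q),\\&\mathscr L_Q(x_{Q,c}^\alpha)=\mathscr L_c(\bar x_c^\alpha)\quad\text{for all children }c\text{ of }Q,\ |\alpha|\le2r.\end{aligned}\tag{TmSOS}$$
At inner cells, the cone is $\mathcal Q_r$.

**Theorem 2.** For all $L,\varepsilon>0$ there is $r$ such that every tree problem satisfying Assumption 2, whatever its size and depth, obeys
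$$F^*_\varepsilon-\varepsilon\le F^{(r)}\le F_0^*.$$

We first record two facts. Since $|\Delta_Q|^2=\operatorname{avg}_c|\bar x_c|^2-|\bar x_Q|^2$, the averaging relations imply, by telescoping,
$$\sum_{Q\text{ inner}}w_Q|\Delta_Q|^2\le\sum_{Q\text{ leaf}}w_Q|\bar x_Q|^2.\tag{7}$$
The same computation gives $\sum_{\rm inner}w_Q\mathscr L_Q(|\Delta_Q|^2)\le m$ for every feasible point of (TmSOS).

The second fact is a degree bound that survives when the positivity margin tends to zero.

**Lemma 2.** For all $L,\eta>0$ there is $r$ with the following property. Let $M(\zeta,\Delta)$ be an $L$-bounded symmetric polynomial matrix, let $0<t\le L$, and put $v=(t,\Delta)$. Suppose that
$$v^TM(\zeta,\Delta)v\ge\eta|v|^2\quad\text{whenever }\zeta\in\mathbb B\text{ and all }\Delta_c\in2\mathbb B .$$
Then $v^TMv\in\mathcal Q_r$ as a polynomial in the variables $x_c=\zeta+\Delta_c$.

*Proof.* Let $C$ bound the norm and the Lipschitz constant of $M$ on this domain. Let $\nu>0$ be small in terms of $L$ and $\eta$, and put
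$$M'=M+T\big(|v|^2I-vv^T\big),\qquad T=\nu^{-2}\big(C+2C^2/\eta+\eta\big).$$
Then $v^TM'v=v^TMv$. We claim that $M'\succeq\eta I/2$ on the domain.

Suppose that $|v|\ge\nu$. For $y=\alpha v/|v|+y'$ with $y'\perp v$,
$$y^TM'y\ge\eta\alpha^2-2C|\alpha||y'|+(T\nu^2-C)|y'|^2\ge\eta|y|^2/2 .$$

Suppose that $|v|<\nu$. Take a unit vector $y=(y_0,y')$ with $|y_0|\ge\sqrt\nu$, and put $\Delta'=ty'/y_0$. Then $|\Delta'|\le\sqrt\nu$, and $(t,\Delta')$ is a nonzero multiple of $y$. The hypothesis at $(\zeta,\Delta')$ yields $y^TM(\zeta,\Delta)y\ge\eta-2C\sqrt\nu$. Every unit vector is within $2\sqrt\nu$ of such a $y$. Hence $M'\succeq M\succeq(\eta-6C\sqrt\nu)I\succeq\eta I/2$.

The domain contains the cube in the variables $x_c$. Apply Lemma 1(2) to $M'$, and multiply the representation by $v^T$ and $v$. ∎

*Proof of Theorem 2.* Evaluation at a feasible point gives $F^{(r)}\le F_0^*$. For the lower bound, we add constants so that all $f_Q$ are nonnegative on their cubes. By (7), $F_\varepsilon^*\le C_0$ for some $C_0=C_0(L)$. All choices below depend only on $L$ and $\varepsilon$.

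*Step 1: value functions.* For $\mu>0$ and $\zeta\in\mathbb R^m$, define
$$V_Q(\zeta)=\min\{f_Q(x)+\mu|\zeta-\bar x|^2:\ x\in\mathbb B^{b_Q},\ G_Q(x)\succeq-\varepsilon I\}$$
at the leaves. At the inner cells, define
$$V_Q(\zeta)=\inf_\Delta\big[q_Q(\Delta)+\operatorname{avg}_cV_c(\zeta+\Delta_c)\big].\tag{8}$$
Taking $\Delta=0$ shows that $0\le V_Q\le\overline V_Q:=\operatorname{avg}_cV_c$. By induction, $V_Q(\zeta)\le C+\mu(|\zeta|+\sqrt m)^2$, and $V_Q-\mu|\zeta|^2$ is concave. For fixed $\mu$, the $V_Q$ are therefore uniformly bounded and uniformly Lipschitz on $4\mathbb B$.

*Step 2: the root.* We choose $\mu$ so large that
$$f_\circ(x)+\operatorname{avg}_cV_c(x_c)\ge F_\varepsilon^*-\varepsilon/2\quad\text{if }x\in\mathbb B^{b_\circ},\ G_\circ(x)\succeq-\tfrac\varepsilon2I.\tag{9}$$
To see that this is possible, unwind (8). The left side is the infimum of
$$f_\circ(x)+\sum_{\rm inner}w_Qq_Q\big((\zeta_c-\zeta_Q)_c\big)+\sum_{\rm leaves}w_Qf_Q(x'_Q)+\mu e^2,\qquad e^2=\sum_{\rm leaves}w_Q|\zeta_Q-\bar x'_Q|^2 .$$
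Here the $\zeta_Q$ obey the averaging relations and equal $x_c$ at the children of the root, while the $x'_Q$ satisfy the relaxed leaf constraints.

If $\mu e^2\ge C_0$, this expression is at least $F_\varepsilon^*$. Otherwise $e\le\sqrt{C_0/\mu}$, and we extend $x'$ to all cells by averaging. Its root variables differ from $x$ by $O(e)$, so $G_\circ(x'_\circ)\succeq-\varepsilon I$ for large $\mu$. By (7), applied to $\zeta_Q-\bar x'_Q$, its deviations differ from those of $\zeta$ by at most $e$ in the weighted $\ell^2$ norm. They have norm at most $\sqrt m$ themselves. The expression is thus at least $F(x')-O(e)\ge F_\varepsilon^*-O(e)$, with constants depending only on $L$. This proves (9).

*Step 3: a summable error budget.* Let $h$ be the depth of the tree. For an inner cell, put
$$a_Q=\frac1h+\int_{4\mathbb B}\Big(\overline V_Q-V_Q+\operatorname{avg}_c(V_c-\overline V_Q)^2\Big).$$
As $0\le V_Q\le\overline V_Q$, the integrand is at most $\operatorname{avg}_c(V_c+V_c^2)-(V_Q+V_Q^2)$. The weighted sum of these terms telescopes. Hence there is $A=A(L,\varepsilon)$ such that
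$$0<a_Q\le A,\qquad\sum_{\rm inner}w_Qa_Q\le A.$$
Fix $\eta>0$ with $\eta(4+2A+2m)\le\varepsilon/2$.

*Step 4: polynomial approximation.* We apply one linear operator to all value functions. For $\kappa\in C^2(7\mathbb B)$ and $\zeta\in3\mathbb B$, let
$$(\kappa\star V)(\zeta)=\int_{4\mathbb B}\kappa(\zeta-y)V(y)\,dy .$$
Fix an inner cell $Q$. For $\zeta\in\mathbb B$ and $\Delta_c\in2\mathbb B$, put
$$H_\kappa=\operatorname{avg}_c(\kappa\star V_c)(\zeta+\Delta_c)-(\kappa\star V_Q)(\zeta).$$
Taylor's formula and $\sum_c\Delta_c=0$ give
$$\begin{aligned}H_\kappa={}&\big(\kappa\star(\overline V_Q-V_Q)\big)(\zeta)+\operatorname{avg}_c\big(\kappa\star(V_c-\overline V_Q)\big)'(\zeta)\,\Delta_c\\&+\operatorname{avg}_c\int_0^1(1-s)\,\Delta_c^T(\kappa\star V_c)''(\zeta+s\Delta_c)\,\Delta_c\,ds .\end{aligned}$$
In $L^1(4\mathbb B)$, the functions $\overline V_Q-V_Q$, $V_c-\overline V_Q$ and $V_c$ have norms $O(a_Q)$, $O(\sqrt{a_Q})$ and $O(1)$. With $v=(\sqrt{a_Q},\Delta)$, we can therefore write
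$$H_\kappa=v^TM_\kappa(\zeta,\Delta)\,v,\qquad\|M_\kappa\|\le C\|\kappa\|_{C^2(7\mathbb B)}.\tag{10}$$
If $\kappa$ is a polynomial, then so is $M_\kappa$, with degree and coefficients bounded in terms of $\kappa$, $L$ and $\varepsilon$.

Choose a smooth probability density $\kappa_0$, supported in so small a part of $\mathbb B$ around the origin that $|\kappa_0\star V_Q-V_Q|\le\eta/2$ on $\mathbb B$ for all $Q$. The cost $q_Q$ does not depend on $\zeta$. Averaging (8) over translates therefore gives the exact inequality $q_Q+H_{\kappa_0}\ge0$.

Next choose a polynomial $\kappa_1$ close to $\kappa_0$ in $C^2(7\mathbb B)$, and put $U_Q=\kappa_1\star V_Q$. By (10), applied to $\kappa_1-\kappa_0$, we can arrange that for all $Q$
$$|U_Q-V_Q|\le\eta\ \text{ on }\mathbb B,\qquad q_Q+H_{\kappa_1}\ge-\eta|v|^2 .$$

*Step 5: the certificate.* By Lemma 1(1), Lemma 2 and (9), there is $r=r(L,\varepsilon)$ such that the following polynomials belong to the cones of their cells:
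$$\begin{aligned}&f_Q-U_Q(\bar x_Q)+2\eta&&\text{(leaves)},\\&q_Q+\operatorname{avg}_cU_c(x_{Q,c})-U_Q(\bar x_Q)+2\eta\big(a_Q+|\Delta_Q|^2\big)&&\text{(inner cells)},\\&f_\circ+\operatorname{avg}_cU_c(x_{\circ,c})-F^*_\varepsilon+\varepsilon/2+2\eta&&\text{(root)}.\end{aligned}$$
Apply $w_Q\mathscr L_Q$ and sum over all cells. The terms in $U$ cancel by the consistency equations of (TmSOS). We obtain
$$\sum_Qw_Q\mathscr L_Q(f_Q)\ge F^*_\varepsilon-\varepsilon/2-\eta(4+2A+2m)\ge F^*_\varepsilon-\varepsilon.\qquad∎$$

### 4.2 Computational considerations

A matching point can be found by dynamic programming. We count arithmetic operations and comparisons.

**Proposition 1.** Suppose that Assumption 2 holds, that all leaves have the same depth, and that every other cell has at least two children. Then a point with $G_Q\succeq-\varepsilon I$ and $F\le F_0^*+\varepsilon$ can be computed with $C(L,\varepsilon)$ operations per leaf.

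*Proof.* Let $1/\beta$ be a large integer. Restrict the leaf variables to points with coordinates in $\beta\mathbb Z$ that satisfy $G_Q\succeq-\varepsilon I$. For a cell of height $i\ge0$, take the mean of its variables if it is a leaf, and the mean of the $s_c$ over its children otherwise. Let $s_Q$ be this mean rounded to $\beta(i+1)^{-2}\mathbb Z^m$. Let $\widetilde F$ be $F$ with each $x_{Q,c}=\bar x_c$ replaced by $s_c$.

The rounding errors made at height $i$ propagate upwards by exact averaging. By (7), they change the deviations by at most $\sqrt m\beta(i+1)^{-2}$ in the weighted $\ell^2$ norm. Summing over $i$ gives $|\widetilde F-F|=O(\beta)$, and likewise $|s_Q-\bar x_Q|=O(\beta)$. Rounding the leaves of an optimal solution also changes $F$ and the root variables by $O(\beta)$. For small $\beta$, it thus suffices to minimize $\widetilde F$ subject to $G_\circ((s_c)_c)\succeq-\varepsilon I/2$.

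To do so, tabulate the best cost of each subtree for each value of $s_Q$. A cell of height $i$ takes $C(i+1)^C$ operations, and there are at most $2^{-i}$ such cells per leaf. ∎

### 4.3 The hierarchy on the grid

Fix $\lambda\ge0$ and $k\ge3$, and let $J\ge k+k^2$. Let $\Lambda_\omega$ be the set of nodes whose neighbors all lie in one leaf of $\omega$. It omits a fraction of at most $2d\,2^{-k}$ of the nodes. Put
$$F_\omega(\xi)=f_\Lambda(\bar\xi)+\frac1n\sum_{z\in\Lambda_\omega}f_z(\xi)+\lambda\Phi_\omega(\xi).$$
By (2), minimizing $F_\omega$ over $\mathcal K_0$ is a tree problem with $x_{Q,c}=\xi_c$ and $w_Q=|Q|/n$. Since $\Phi_\omega(\Pi_Q\xi)\le C_*w_Q\operatorname{avg}_c|\xi_c|^2$, Assumption 2 holds with a bound independent of $n$. We define
$$\rho=\min_\omega F_\omega^{(r)}-\delta,\qquad\delta=C_*\lambda m/k+2dL\,2^{-k}.$$
For the finitely many grids with $J<k+k^2$, we let $\rho$ be the dense order-$r$ relaxation of $p^*_{\lambda,0}$.

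We can now state the main result.

**Theorem 3.** Fix $d,m,\mathcal A,L$, and let $\lambda\ge0$ and $\varepsilon>0$. There are $k$ and $r$ such that, for every $J$ and every instance satisfying Assumption 1:

1. $p^*_{\lambda,\varepsilon}-\varepsilon\le\rho\le\min\{p^*_{C_*\lambda,0},\,p_r\}$;
2. $\rho$ is obtained from at most $k^2(2k+1)$ SDPs, each with $O(n)$ variables, $O(n)$ equations, and $O(n)$ blocks of size $O(1)$;
3. a field $\xi\in\mathcal K_\varepsilon$ with $p(\xi)+\lambda\|\mathcal A\xi\|_{-1}^2\le p^*_{C_*\lambda,0}+\varepsilon$ can be computed in $O(n)$ operations.

The implied constants depend only on $d,m,\mathcal A,L,\lambda,\varepsilon$.

*Proof.* Choose $k$ with $\delta\le\varepsilon/4$. For $J<k+k^2$, use Lemma 1 and enumeration. Otherwise take $r\ge L$ from Theorem 2 with accuracy $\varepsilon/2$.

By (3), on $\mathbb B^\Lambda$ we have
$$p+\lambda\|\mathcal A\xi\|_{-1}^2\le F_\omega+\delta\quad\text{for every }\omega.\tag{11}$$
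Theorem 2 then gives $\rho\ge p^*_{\lambda,\varepsilon}-\varepsilon/2-2\delta\ge p^*_{\lambda,\varepsilon}-\varepsilon$.

The difference of the two sides of (4) is a nonnegative quadratic form, hence SOS. Also $m-\|\xi\|^2\in\mathcal Q_1$, and $L+f_z\in\mathcal Q_r$ by (1). Therefore
$$p+C_*\lambda\|\mathcal A\xi\|_{-1}^2+\delta-\operatorname{avg}_\omega F_\omega\in\mathcal Q_r.\tag{12}$$
Evaluating (12) on $\mathcal K_0$ shows that $\rho\le p^*_{C_*\lambda,0}$.

Let $\mathscr L$ be feasible for the dense relaxation. Its restrictions to polynomials in the means $\xi_c$ are feasible for each (TmSOS), because of the scalar identity $1-\bar y^2=\operatorname{avg}(1-y_z^2)+\operatorname{avg}(y_z-\bar y)^2$. Applying $\mathscr L$ to (12) gives $\rho\le\mathscr L(p)$. This proves the first claim.

The second claim holds because each tree has at most $n$ cells, with at most $mb$ variables each.

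For the third, note that the form $\Phi_\omega(\Pi_Q\,\cdot)$ is the same for all cells of one level, and involves boundedly many indices $j$ and $l$. Running sums compute its coefficients in $O(|Q|)$ operations, so all levels together take $O(n)$. Apply Proposition 1 to each tree with accuracy $\varepsilon/2$, and keep the output with the smallest value of $F_\omega$. The claim follows from (11) and (12). ∎

**Corollary 1.** Fix $d,m,\mathcal A,L$ and $0<\varepsilon\le1$. There are $\lambda,k,r$, independent of $n$, such that every feasible (POP) satisfying Assumption 1 obeys
$$\min\{p(\xi):\ \xi\in\mathcal K_\varepsilon,\ \|\mathcal A\xi\|_{-1}\le\varepsilon\}-\varepsilon\ \le\ \rho\ \le\ p_r\ \le\ p^*.$$
A field with these tolerances and $p(\xi)\le p^*+\varepsilon$ can be computed in $O(n)$ operations.

*Proof.* Take $\lambda=(4L+1)/\varepsilon^2$. By Theorem 3, both a minimizer for $p^*_{\lambda,\varepsilon}$ and the computed field have penalized value at most $p^*+\varepsilon$. Since $|p|\le2L$ on $\mathbb B^\Lambda$, both satisfy $\|\mathcal A\xi\|_{-1}\le\varepsilon$. ∎

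**Remark 1.** The left side cannot be replaced by $p^*-\varepsilon$ in general. Minimize $\bar y$ subject to $x_z^2=x_z$, $y_z\ge0$ and $(1-\bar y)\big(\bar x-\frac{n+1}{2n}\big)=0$. Since $n$ is even, $p^*=1$. Grigoriev's knapsack functional [24], with $y=0$, gives $p_r=0$ for all $r$ up to a constant multiple of $n$.

## 5 Applications

### 5.1 Topology optimization

Let $v=(u,\theta)$ consist of a displacement field and a possibly absent rotation field, and put $\mathbf Bv=(u,\nabla u,\theta)$. Each node carries a fixed number of design variables with values in $X$. Here $X=[0,1]$, or $X$ is a finite subset of $[0,1]$ containing $0$. The stiffness matrix and the load are
$$K(x)=\mathbf B^T\mathbf C(x)\mathbf B,\qquad f(x)=\mathbf B^T\phi(x),$$
where $\mathbf C(x)$ is a linear operator on fields $w=(u,g,\theta)$. For a weight bound $\overline w\in[0,1]$ on the mean of all design variables, consider
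$$\gamma^*=\min\{\gamma(x):\ x_e\in X,\ \operatorname{avg}_ex_e\le\overline w\},\qquad\gamma(x)=\langle\psi(x),\mathbf BK(x)^{-1}f(x)\rangle.$$
The choice $\psi=\phi$ gives the compliance. Other choices give averaged output displacements, as in compliant mechanism design. Self-weight is allowed, and no stress bound is imposed.

**Assumption 3.** The entries of $(\mathbf C(x)w)_z$, $\phi(x)_z$ and $\psi(x)_z$ are $L$-bounded polynomials in the values at the neighbors of $z$. For some $c_0>0$, we have $\langle v,K(x)v\rangle\ge c_0\|\mathbf Bv\|^2$ for all $v$ and all $x$ with entries in $X$.

**Example 2.** Take a square grid of rigidly jointed Euler–Bernoulli members whose cross-sections are scaled with the mesh. After normalization, a horizontal member has energy
$$a(x_e)(\partial_1u_1)^2+I(x_e)(\alpha^2+\alpha\beta+\beta^2),\qquad\alpha=\theta_z-\partial_1u_2,\quad\beta=\theta_{z+e_1}-\partial_1u_2.$$
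Vertical members are analogous, with $\partial_2u_2$ and $\theta+\partial_2u_1$. Suppose that the polynomials $a$ and $I$ are positive on $X$, and that a fixed fraction of the nodes rests on springs with energy $|u_z|^2$. Parseval's identity gives
$$\|\partial_1u_2\|^2+\|\partial_2u_1\|^2\le\|\partial_1u_2+\partial_2u_1\|^2+\|\partial_1u_1\|^2+\|\partial_2u_2\|^2.$$
Together with the Poincaré inequality, this yields the coercivity in Assumption 3, uniformly in $n$.

**Theorem 4.** Fix $d$, the number of unknowns per node, $X,\overline w,L,c_0$ and $\varepsilon>0$. Under Assumption 3, boundedly many SDPs, each of size $O(n)$ with blocks of size $O(1)$, give a number $\rho$ with $|\rho-\gamma^*|\le\varepsilon$. A feasible design with $\gamma(x)\le\gamma^*+\varepsilon$ can be computed in $O(n)$ operations.

*Proof.* Write $w=(g_0,g_1,\dots,g_d,\theta)$ with $g_0=u$, and set $\partial_0=I$. Introduce internal forces $\sigma=(\sigma_0,\dots,\sigma_d,0)$, put $y=(w,\sigma)$, and define
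$$\mathcal Ay=\Big((\partial_ig_j-\partial_jg_i)_{0\le i<j\le d},\ \sum_{i=0}^d\partial_i^T\sigma_i\Big).$$
Let $\Gamma$ be the orthogonal projection onto the range of $\mathbf B$. Lagrange's identity, applied to each Fourier mode, gives
$$\|\mathcal Ay\|_{-1}^2=\|(I-\Gamma)w\|^2+\|\Gamma\sigma\|^2.\tag{13}$$
Put $\mathcal R=\|\mathcal Ay\|_{-1}^2+\|\mathbf C(x)w-\phi(x)-\sigma\|^2$. For $x$ with entries in $X$, let $w_x=\mathbf BK(x)^{-1}f(x)$. Coercivity and (13) give
$$c_0\|\Gamma w-w_x\|\le\|\Gamma(\mathbf C(x)\Gamma w-\phi(x))\|\le C\sqrt{\mathcal R}.$$
Hence $\|w-w_x\|\le C\sqrt{\mathcal R}$. We can therefore fix $\lambda_0$ such that, for all these $x$ and all $y$,
$$\gamma(x)\le\langle\psi(x),w\rangle+\lambda_0\mathcal R+\varepsilon/4.\tag{14}$$

For a constant $M$ chosen below, we apply Theorem 3 to $\xi=(x,y/M)$ with $\lambda=\lambda_0M^2$ and
$$p=\langle\psi(x),w\rangle+\lambda_0\|\mathbf C(x)w-\phi(x)-\sigma\|^2.$$
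The PMIs express $x_e\in X$ and the weight bound.

To choose $M$, take an optimal design and its exact fields $y$. Then $\mathcal R=0$ and $\|y\|\le C$. Lemma 5 in the appendix, with tolerance $\tau$, provides $M$, a number $t\in[1,M]$ and a set $Z$. Set $y$ to zero on $Z$, so that it becomes bounded by $t$. The local residual $\mathbf Cw-\phi-\sigma$ still vanishes at nodes with no neighbor in $Z$, and it is $O(t)$ elsewhere. Thus $\mathcal R\le C\tau^2$. By Cauchy–Schwarz, $\langle\psi,w\rangle$ changes by at most $C\tau$. For small $\tau$, we obtain
$$\rho\le p^*_{C_*\lambda,0}\le\gamma^*+\varepsilon/4 .\tag{15}$$

Finally, we choose the accuracy $\varepsilon'\le\varepsilon/4$ in Theorem 3. Given a point of $\mathcal K_{\varepsilon'}$, move each design variable to the nearest point of $X$. Both this change and the excess weight tend to zero with $\varepsilon'$, uniformly in $n$. If $X=[0,1]$, remove the excess by decreasing entries. If $X$ is finite, set entries to zero one at a time, which overshoots by at most $1/n$. For bounded $n$ this last step is unnecessary once $\varepsilon'$ is small, because only finitely many weights are attainable.

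The repair thus changes $x$ by $o(1)$ in norm, uniformly in $n$. For small $\varepsilon'$, it changes $p$ by at most $\varepsilon/4$. By (14), $p^*_{\lambda,\varepsilon'}\ge\gamma^*-\varepsilon/2$, and so $\rho\ge\gamma^*-\varepsilon$. By (14) and (15), repairing the field of Theorem 3(3) gives the required design. ∎

**Remark 2.** Vanishing cross-sections are covered for compliance under fixed loads. Let $X=[0,1]$, $\overline w>0$ and, as in [4], $K(x)=K_0+\sum_e\sum_{i=1}^3x_e^iK_e^{(i)}$ with positive semidefinite coefficients. Require the coercivity in Assumption 3 only at $x=\mathbf 1$. For feasible $x$ and $0<s<1$, the design $x'=(1-s)x+s\overline w\mathbf 1$ is feasible, and
$$K(x')\succeq(1-s)^3\big(K(x)+(s\overline w)^3K(\mathbf 1)\big).$$
Since $\gamma^*\le\gamma(\overline w\mathbf 1)\le C$, it suffices to apply Theorem 4 to the matrix in parentheses, with $s$ small.

### 5.2 Nonconvex polynomial energies

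Consider $e^*=\min_u\operatorname{avg}_zW_z((\nabla u)_z)$ for a vector field $u$. Heterogeneous multi-well energies have this form, and no quasiconvexity is assumed.

**Theorem 5.** Fix $d$, $L$, $c_0>0$, $D\ge2$ and $\varepsilon>0$. Suppose that the $W_z$ are $L$-bounded polynomials of degree $D$ with $W_z(g)\ge c_0|g|^D-L$. Then boundedly many SDPs, each of size $O(n)$ with blocks of size $O(1)$, give a number $\rho$ with $|\rho-e^*|\le\varepsilon$.

*Proof.* We use Lipschitz truncation [25]. Let $\mathcal M$ be the maximal operator over cubes, which is bounded on $L^2$ and $L^D$ uniformly in $n$. For every $u$ and $t>0$, there is $u^t$ with $|\nabla u^t|\le Ct$ and with $\nabla u^t=\nabla u$ at all but $C|\{\mathcal M|\nabla u|>t\}|$ nodes. Indeed, the Poincaré inequality on cubes makes $u$ $Ct$-Lipschitz on $\{\mathcal M|\nabla u|\le t\}$, with mesh size $1/N$ [26, Section 3], and one extends it from there.

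Let $u$ be a minimizer. Coercivity gives
$$\sum_{i\ge0}2^{iD}\,|\{\mathcal M|\nabla u|>2^i\}|\le Cn.$$
Among boundedly many indices $i$, one therefore yields a field $u^{2^i}$ with energy at most $e^*+\varepsilon$. Its gradient is bounded by some $M$ independent of $n$. Apply Corollary 1, with accuracy $\varepsilon'$, to $\xi=g/M$ and $p=\operatorname{avg}_zW_z(g_z)$, under the constraints $\partial_ig_j=\partial_jg_i$ and $\bar g=0$. Then $\rho\le e^*+\varepsilon$.

Conversely, the corollary gives a field $g$ with $p\le\rho+\varepsilon'$ and tolerance $\varepsilon'$. Lagrange's identity on the nonzero Fourier modes provides $u$ with $\|g-\nabla u\|\le CM\varepsilon'$. Take $t=2M\sqrt m$. Then $\mathcal M|\nabla u|>t$ implies $\mathcal M|\nabla u-g|>t/2$, so $\|\nabla u^t-g\|\le CM\varepsilon'$. Both fields are bounded by $CM$. Hence $e^*\le\rho+C(M)\varepsilon'$, and we choose $\varepsilon'$ small. ∎

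## 6 Conclusion and perspectives

For problems with bounded variables and data on periodic dyadic grids, and at a fixed tolerance, the mSOS hierarchy needs neither a growing order nor growing cliques. The decomposition exchanges the long interfaces of AD for a bounded number of means per cell. The degree bound holds because the approximation errors are charged to quantities that telescope along the tree.

The results concern the dependence on $n$ and do not yet give a practical method. The clique size is exponential in a power of $1/\varepsilon$, and the order comes from a compactness argument. Theorem 4 does not cover point loads, or members whose slenderness degenerates under refinement. Explicit rates, unstructured meshes and these degenerate cases remain open here.

## Appendix: Technical lemmas

**Lemma 3.** The estimates (5) hold for every shift, with constants depending only on $d$ and $\mathcal A$.

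*Proof.* At a frequency $\vartheta\in(-\pi,\pi]^d$, the symbol of $S_l$ satisfies
$$|\widehat S_l|\le\min\{1,\pi/(2^l|\vartheta|_\infty)\},\qquad|\widehat S_l|\ge(2/\pi)^d\quad\text{if }2^l|\vartheta|_\infty\le\pi.$$
Summing geometric series gives $\sum_l4^{l-J}|\widehat S_l|^4\asymp(1+N^2|\vartheta|^2)^{-1}$. This is the first estimate.

The kernel of $2^l(\tau_{\pm e_i}-I)S_l$ has $\ell^1$ norm at most $2$. Hence $R_l=\sum_{|s|_\infty\le2^{l+1}}\kappa_l(s)\tau_s$, where
$$\sum_s\|\kappa_l(s)\|\le C,\qquad\sum_s\kappa_l(s)=2^{l-J}A_0,\qquad\|(\tau_{e_i}-I)R_l^T\|\le C2^{-l}.$$
If $l<j$, the field $g=D_j\xi$ is constant on $(j-1)$-cubes, so $\|\tau_sg-g\|^2\le C|s|2^{-j}\|g\|^2$. The first two kernel properties give $\|R_lg\|\le C2^{(l-j)/2}\|g\|$. If $l\ge j$, the Poincaré inequality on $j$-cubes and the third property give
$$\|R_lD_j\|\le\|(I-E_j)R_l^T\|\le C2^{j-l}.\qquad∎$$

**Lemma 4.** For every field, $\sum_{j=1}^J\big\|\max_a|D_j^a\xi|\big\|^2\le C(d)\|\xi\|^2$.

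*Proof.* These operators annihilate constants. By Young's inequality, it suffices to show that
$$\big\|\max_a|D_j^ag|\big\|\le C2^{-|i-j|/2}\|g\|\qquad\text{for }g=D_i^0\xi,\ 1\le i\le J.$$

Let $i<j$, and let $P\ni z$ be any cube of side $2^j$ or $2^{j-1}$. The sum of $g$ over each unshifted $i$-cube is zero. Those that lie only partly in $P$ cover a fraction of at most $C2^{i-j}$ of it. By Cauchy–Schwarz,
$$|\operatorname{avg}_Pg|^2\le C2^{i-j}\operatorname{avg}_{|s|_\infty<2^j}|g_{z+s}|^2 .$$
The right side does not depend on $P$, and we average it over $z$.

Let $i\ge j$. Then $g$ is constant on unshifted $(i-1)$-cubes. All $D_j^ag$ vanish at $z$ unless $z$ is within $2^j$ of another such cube. This holds for a fraction of at most $C2^{j-i}$ of each cube. There, $|D_j^ag|$ is at most twice the maximum of $|g|$ over the $5^d$ surrounding cubes. Summing over the cubes proves the claim. ∎

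The last lemma is a discrete relative of the decomposition lemma of Fonseca, Müller and Pedregal [27].

**Lemma 5.** For all $C_0,\tau>0$ there is $M$, independent of $n$, with the following property. If $\mathcal A\xi=0$ and $\|\xi\|\le C_0$, then there are $t\in[1,M]$ and $Z\subseteq\Lambda$ with
$$|\xi_z|\le t\ \text{ for }z\notin Z,\qquad t^2|Z|\le\tau^2n,\qquad\|\mathcal A(1_{\Lambda\setminus Z}\xi)\|_{-1}\le C\tau,$$
where $C$ depends only on $d$ and $\mathcal A$.

*Proof.* Choose $k\ge3$ with $C_*C_0^2/k\le\tau^2$. If $J<k+k^2$, take $Z=\varnothing$. Otherwise, (4) gives $\omega$ with $\Phi_\omega(\xi)\le\tau^2$.

Let $\xi^*_z$ be the maximum of $|\xi_z|$ and of $|\xi_Q|$ over the cells containing $z$. Doob's inequality gives
$$\sum_{i\ge0}4^i\,|\{\xi^*>2^i\}|\le6C_0^2n.$$
Hence some $t=2^i\ge\sqrt b\,C_0$, bounded independently of $n$, satisfies $b\,t^2|\{\xi^*>t\}|\le\tau^2n$.

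Let $Z$ be the union of the maximal cells that have a part $c$ with $|\xi_c|>t$. The root is not among them, by the lower bound on $t$. Each of them has $|\xi_Q|\le t$, by maximality. Also $|Z|\le b\,|\{\xi^*>t\}|$, and the first two claims follow.

Let $\xi'$ equal $\xi_Q$ on each of these maximal cells, and $\xi$ elsewhere. Each $\Pi_Q\xi'$ is either $\Pi_Q\xi$ or zero. By (2) and (3), $\|\mathcal A\xi'\|_{-1}^2\le2\tau^2$. Since $\|\xi'-1_{\Lambda\setminus Z}\xi\|\le\tau$, the third claim follows. ∎
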